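\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\title{A Tight Lower Bound for Computing $s$-Schedules\\ with Lookahead on Pointer Machines}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Algorithms for optimal voltage schedules repeatedly compute the $s$-schedule, which is the earliest-deadline-first schedule at a fixed speed $s$. Li, Yao and Yuan showed that, when the ranks of the arrival times and deadlines are given, it can be computed offline in $O(n)$ time on a RAM and in $O(n\alpha(n))$ time on a pointer machine. We determine how far the pointer machine result can be improved. Suppose that the jobs are read in order of arrival, that the input and the output name each job by a pointer into the sorted list of deadlines, and that the output may lag $\ell$ jobs behind the input. We prove that the time needed is
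\[
\Theta\Bigl(n\Bigl(1+\log\frac{\log 2n}{\log 2\ell}\Bigr)\Bigr)\qquad\text{for all }1\le \ell\le n .
\]
Thus online computation takes $\Theta(n\log\log n)$ time, and linear time is possible exactly when $\ell=n^{\Omega(1)}$. The lower bound allows zero-error randomization and unlimited preprocessing of the deadline list. It applies to every scheduler of maximum speed $s$ that meets all deadlines whenever this is possible. It also shows that the van Emde Boas priority queue is optimal on pointer machines even if only insert and delete-min are required.
\end{abstract}

\section{Introduction}

A processor with Dynamic Voltage Scaling (DVS) saves energy by running no faster than the deadlines of its jobs require. To learn whether a speed $s$ is high enough, and where it falls short, one can run the jobs at that speed by the earliest deadline first (EDF) rule. The result is called the $s$-schedule. It is the main subroutine of several fast DVS algorithms, and it is also what an EDF dispatcher must produce at run time.

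The continuous DVS model is due to Yao, Demers and Shenker \cite{YDS}, who computed a minimum-energy schedule for $n$ jobs in $O(n^3)$ time. Li and Yao \cite{LY} used $s$-schedules to solve the model with $d$ discrete speeds in $O(dn\log n)$ time, and Li, Yao and Yao \cite{LYY06} used them to solve the continuous model in $O(n^2\log n)$ time. These algorithms build each $s$-schedule online, from left to right, with a heap. Li, Yao and Yuan \cite{LYY14} lowered the two bounds to $O(n\log\max\{d,n\})$ and $O(n^2)$. Shioura et al.\ \cite{SSS} later obtained $O(n^2)$ time for job-dependent energy functions as well.

The improvement in \cite{LYY14} comes from ranking the arrival times and deadlines once and then building each $s$-schedule offline, one job at a time. This takes $O(n)$ time on a RAM with the union-find structure of Gabow and Tarjan \cite{GT}. On a pointer machine it takes $O(n\alpha(n))$ time, where $\alpha$ is the inverse Ackermann function. Two questions remain. Is the factor $\alpha(n)$ needed? And is it necessary to work offline, or would the ranks alone give the same speedup?

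Online, the ranks allow the heap to be replaced by the priority queue of van Emde Boas et al.\ \cite{EKZ}, which gives $O(n\log\log n)$ time on a pointer machine. Mehlhorn et al.\ \cite{MNA} proved that this structure is optimal on pointer machines for the union-split-find problem; see also Mulzer \cite{Mul}. Their bound rests on neighbor queries at positions chosen by an adversary. It does not apply to a priority queue or a scheduler, which is only ever asked for the minimum. Other pointer machine lower bounds concern set union \cite{Tar79,LaP}, nearest common ancestors \cite{HT}, the simulation of a RAM \cite{BG} and fractional cascading \cite{Afs}. Iacono and \"Ozkan \cite{IO} bounded the cost of decrease-key in a restricted model of heaps. We know of no earlier nonconstant lower bound for insert and delete-min alone over a presorted universe on a general pointer machine.

On the offline side, Buchsbaum et al.\ \cite{BGK} removed the inverse Ackermann factor from several pointer machine algorithms for trees and graphs. Recently, Berendsohn et al.\ \cite{BGKo} showed how to evaluate a sequence of heap operations in linear time without ranks, provided one does not ask which element each deletion removes.

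In this paper we answer both questions for pointer machines. Let $\ell$ be the number of jobs by which the output may lag behind the input, and put
\[
\lambda=\lambda(n,\ell)=1+\log\frac{\log 2n}{\log 2\ell}.
\]
All logarithms are to base 2. Our main result is that computing the $s$-schedule takes $\Omega(n\lambda)$ expected time when jobs are named by pointers into the sorted deadline list. The bound holds for jobs of equal workload and with free preprocessing of that list. Giving up the EDF rule does not help, as long as the scheduler still meets all deadlines whenever speed $s$ suffices. The proof also gives tight pointer machine bounds for priority queues and for sorting over a presorted universe. We complement it with a deterministic $O(n\lambda)$ algorithm, which for $\ell=n$ removes the factor $\alpha(n)$. The restriction to pointer machines is necessary, since a word RAM has priority queues with $O(\sqrt{\log\log n})$ expected amortized time per operation \cite{HanT,Tho}.

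Section 2 defines the model. Section 3 proves that one random batch of deadlines is hard to sort, whatever the memory contains. Section 4 turns this into the lower bound for scheduling. Section 5 gives the matching algorithms, and Section 6 concludes.

\section{Models and Preliminaries}

There is one processor, and preemption is allowed. Job $j_i$ has arrival time $a_i\ge0$, deadline $b_i>a_i$ and workload $R_i>0$, and may run only during $[a_i,b_i]$. The jobs are numbered so that $a_1\le\dots\le a_n$. A schedule is \emph{feasible} if every job receives its workload.

\begin{definition}
The \emph{$s$-schedule} runs at each moment, at speed $s$, the job of earliest deadline among those that have arrived, are unfinished, and have not reached their deadlines. It is idle if there is no such job.
\end{definition}

A \emph{pointer machine} \cite{Tar79} has $\rho$ pointer registers and a memory of nodes with $\Delta\ge2$ pointer fields each, where $\rho$ and $\Delta$ are constants. We treat nil as a node held in a register. A \emph{pointer instruction} copies a register, loads or stores a pointer field of the node in a register, allocates a node, or reads or outputs a pointer. The machine can also test pointers for equality, and it has a constant number of data registers and of data fields per node. Our algorithms use unit-cost arithmetic and comparisons on data. Our lower bounds count only pointer instructions, so they allow data of any size and any operations on data.

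The ranks are supplied as follows. At the start the machine has a sorted linked list of $n$ \emph{deadline nodes}, one for each job. An earlier position in this list means a higher \emph{priority}, which also breaks ties in the $s$-schedule. The jobs are read in the order $j_1,\dots,j_n$. Reading $j_i$ yields $a_i$, $R_i$ and a pointer to its deadline node.

The output is a chronological sequence of disjoint \emph{pieces}. A piece consists of a time interval of positive length, a speed, and a pointer to the deadline node of a job that has already been read. Returning answers as pointers is the usual convention for this model \cite{Tar79,MNA}, and our lower bounds depend on it.

\begin{definition}
An algorithm has \emph{lookahead $\ell$}, where $1\le\ell\le n$, if for each $i\le n-\ell$ it outputs all pieces that start before $a_i$ before it reads $j_{i+\ell}$.
\end{definition}

The usual simulation with a heap has lookahead $1$. Lookahead $n$ is no restriction.

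\begin{definition}
An algorithm is \emph{$s$-safe} if it never uses a speed above $s$, and its schedule is feasible whenever some schedule of speed at most $s$ is feasible.
\end{definition}

By the optimality of EDF \cite{Der}, an algorithm that computes the $s$-schedule is $s$-safe. A randomized algorithm must satisfy these definitions for every outcome of its random bits.

\section{Sorting One Batch on a Pointer Machine}

Let $h,K,k$ be integers. A \emph{label} is a string of $2h$ digits from $\{0,\dots,K-1\}$. A \emph{random batch} is drawn in three steps. Choose a \emph{level} $e$ uniformly from $\{0,\dots,h-1\}$. Choose a string $p$ of $e$ digits uniformly. Then choose $X_1,\dots,X_k$ independently and uniformly among the labels that start with $p$. We call $1,\dots,k$ the \emph{items}. The \emph{class} of item $i$ is digit number $e+1$ of $X_i$.

A \emph{setting} consists of the following objects, all fixed before the batch is drawn:
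\begin{itemize}
\item a memory graph $G$ of any size, including the nodes not yet allocated;
\item the initial contents of the registers;
\item an injective map $\nu$ from labels to nodes;
\item two sequences of nodes, one for allocations and one for auxiliary input.
\end{itemize}
A \emph{program} is a sequence of instructions without branches. An instruction is a copy, a load, a store, an output, a \emph{mark} (which does nothing), a fetch of the next node from one of the two sequences, or a read. There are at most $k$ reads, and the $i$-th read puts $\nu(X_i)$ in a register. A program \emph{classifies} the batch if it outputs every $\nu(X_i)$, and the number of marks before the first output of $\nu(X_i)$ is the class of item $i$.

\begin{theorem}\label{thm:batch}
There are constants $\gamma>0$ and $h_0$, depending only on $\rho$ and $\Delta$, with the following property. Let $h_0\le h\le K\le k\le K^2$ and fix any setting. With probability at least $1/2$, the labels of a random batch are distinct and no program of at most $\gamma k\log h$ instructions classifies it.
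\end{theorem}

The program may be chosen after seeing the batch. This is why tests and data operations need not be counted.

\begin{example}
Suppose that there are $K$ bucket nodes and that $\nu(x)$ points to the bucket for digit $e+1$ of $x$. Then a batch of level $e$ is classified in $O(k)$ steps by bucket sorting. To serve all levels, $\nu(x)$ can be the root of a binary tree with $h$ such pointers at its leaves, and the cost becomes $O(k\log h)$. The theorem says that no arrangement of the memory does asymptotically better.
\end{example}

The idea of the proof is that a short program explores only a small neighborhood of most items. We split each neighborhood into heavy nodes, which many labels share, and private nodes. The heavy nodes usually say little about the class, and the private nodes are rarely reached from elsewhere. Counting short pointer programs is a known method \cite{BG,Pip}. Choosing a random level and applying the chain rule is borrowed from round elimination \cite{MNSW,SV}.

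Put $t=\lfloor\varepsilon\log h\rfloor$ and $T=\lfloor kt/4\rfloor$, where $\varepsilon>0$ is a small constant. We choose $\varepsilon$ first and then take $h_0$ large enough. In particular $t\ge4$, $T\ge k\ge\rho$, $3T\le K^3$ and $T\ge(\varepsilon/8)k\log h$. We rule out programs of length at most $T$, so we may take $\gamma=\varepsilon/8$.

Two union bounds below have a factor $2^{O(T)}$, where the hidden constant depends only on $\rho$ and $\Delta$. Since $T\le(\varepsilon/4)k\log K$, we can choose $\varepsilon$ so that both factors are at most $K^{k/16}$. We also require $\varepsilon\le1/(4\log\Delta)$.

A \emph{word} is a sequence of pointer field names. For a node $v$ and a word $u$, let $vu$ be the node reached from $v$ by following $u$ in the initial graph $G$. The number $C$ of words of length at most $t$ satisfies $C\le\Delta^{t+1}\le\sqrt h$.

\begin{definition}
The \emph{ball} of a label $x$ is $B(x)=\{\nu(x)u:|u|\le t\}$. Let $q$ be a string of fewer than $h$ digits. A node is \emph{heavy for $q$} if it lies in $B(x)$ for at least a $K^{-6}$ fraction of the labels $x$ that start with $q$. Let $A(q)$ be the set of nodes that are heavy for some prefix of $q$, including the empty prefix and $q$ itself. The \emph{private set} of item $i$ is $P_i=B(X_i)\setminus A(p)$.
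\end{definition}

At most $CK^6$ nodes are heavy for a given $q$, and we fix a numbering of them. Hence $|A(p)|\le hCK^6\le K^8$. By definition, every fixed node $v$ satisfies
\begin{equation}\label{eq:light}
\Pr[v\in P_i\mid e,p]\le K^{-6}.
\end{equation}

\begin{definition}
The \emph{signature} $Z(x)$ of a label $x$ records two things for each word $u$ with $|u|\le t$:
\begin{enumerate}
\item the first word $u'$, in order of length and then lexicographically, with $\nu(x)u'=\nu(x)u$;
\item the least $r<h$ such that $\nu(x)u$ is heavy for the first $r$ digits of $x$, together with its number among those heavy nodes, or the fact that there is no such $r$.
\end{enumerate}
The label $x$ is \emph{exposed at level $e$} if, among the labels that share its signature and its first $e$ digits, more than a $K^{-1/2}$ fraction also share its digit $e+1$. Item $i$ is \emph{exposed} if $X_i$ is exposed at the level of the batch.
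\end{definition}

There are at most $(C(hCK^6+1))^C\le K^{9C}$ signatures. From $p$ and $Z(X_i)$ we can tell, for $|u|\le t$, whether $\nu(X_i)u$ lies in $A(p)$, and if so, which node it is.

\begin{lemma}\label{lem:exposed}
With probability at least $9/10$, at most $k/4$ items are exposed.
\end{lemma}
\begin{proof}
Let $Y$ be a uniform label with digits $Y_1,Y_2,\dots$, and let $\pi_r$ be the probability that it is exposed at level $r$. Given $Y_1,\dots,Y_r$ and $Z(Y)$, fewer than $\sqrt K$ values of $Y_{r+1}$ make it exposed. Writing $H$ for entropy, we get
\[
H\bigl(Y_{r+1}\mid Y_1,\dots,Y_r,Z(Y)\bigr)\le 1+(1-\pi_r/2)\log K .
\]
Sum over $r=0,\dots,h-1$. By the chain rule the left side becomes $H(Y_1,\dots,Y_h\mid Z(Y))$, which is at least $(h-9C)\log K$. Therefore
\[
\frac1h\sum_{r<h}\pi_r\le\frac2{\log K}+\frac{18C}{h}\le\frac1{40}.
\]
Each $X_i$ is uniform and independent of $e$, so each item is exposed with probability at most $1/40$. Now apply Markov's inequality.
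\end{proof}

\begin{lemma}\label{lem:disjoint}
With probability at least $9/10$, the sets $P_i$ are pairwise disjoint and $\nu(X_i)\in P_i$ for every $i$. In that case the labels are distinct.
\end{lemma}
\begin{proof}
Condition on $e$ and $p$. By \eqref{eq:light} and independence, two given private sets meet with probability at most $CK^{-6}$. At least $K^h$ labels start with $p$ and $\nu$ is injective, so $\nu(X_i)\in A(p)$ has probability at most $K^{8-h}$. The total failure probability is at most $k^2CK^{-6}+kK^{8-h}\le K^{-3/2}+K^{10-h}\le1/10$.
\end{proof}

A program may modify the memory, so we keep track of where each pointer came from. A \emph{root} is either an item $i$, standing for $\nu(X_i)$, or a \emph{fixed root}. The fixed roots stand for the $\rho$ initial register contents and the first $T$ entries of each of the two sequences. A \emph{term} is a pair $(z,u)$ of a root and a word. Its \emph{value} is the node reached in $G$ by following $u$ from the node for which $z$ stands. We identify a root with its term for the empty word.

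During a run, every register and every overwritten field carries a term whose value is its content. Initial, read and fetched pointers carry their roots. Copies and stores pass the term on. Suppose that a load reads field $f$ through a register carrying $(z,u)$. If that field of that node has been overwritten in this run, the load returns the term last stored there. Otherwise it returns $(z,uf)$.

For a run of at most $T$ instructions, let $F$ consist of the $k$ item roots and all terms that occur. If $(z,uf)\in F$ then $(z,u)\in F$; we call such a set \emph{closed}. Each instruction adds at most one term, so $|F|\le k+\rho+T\le3T$. Item $i$ is \emph{deep} in the run if $F$ contains a term $(i,u)$ with $|u|>t$. Each deep item accounts for more than $t$ loads, so at most $T/t\le k/4$ items are deep.

\begin{definition}
A \emph{probe} is a pair $(D,F')$, where $D$ is a set of items and $F'$ is a closed set of at most $3T$ terms whose roots are fixed or belong to $D$. It \emph{touches} an item $i\notin D$ if the value of some term of $F'$ lies in $P_i$. The \emph{probe of a run} consists of its deep items and of the terms of $F$ whose roots are deep or fixed.
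\end{definition}

\begin{lemma}\label{lem:touch}
With probability at least $9/10$, every probe touches at most $k/4$ items.
\end{lemma}
\begin{proof}
A probe is specified by $D$, the set of roots that it uses, and $\Delta$ bits per term, in depth-first order, that tell which extensions of the term are present. So there are at most $2^k2^{k+\rho+2T}2^{3\Delta T}=2^{O(T)}$ probes.

Fix a probe, and condition on $e$, $p$ and the labels of the items in $D$. This fixes the values of all its terms. By \eqref{eq:light}, the other items are touched independently, each with probability at most $3TK^{-6}\le1/K$. More than $k/4$ are touched with probability at most $2^kK^{-k/4}$. The union bound gives $2^{O(T)}K^{-k/4}\le K^{-3k/16}\le1/10$.
\end{proof}

For a set $S$ of items, the \emph{$S$-view} of a batch consists of $e$, $p$, the labels $X_i$ for $i\notin S$, and the signatures $Z(X_i)$ for $i\in S$.

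\begin{lemma}\label{lem:guess}
For every program $\Pi$ of length at most $T$ and every set $S$ of items, there is a rule that guesses the classes of the items in $S$ from the $S$-view and has the following property. Suppose that the event of Lemma~\ref{lem:disjoint} holds, that $\Pi$ classifies the batch, and that no item of $S$ is deep or is touched by the probe of the run. Then all the guesses are correct.
\end{lemma}
\begin{proof}
We give terms \emph{names} that can be computed from the view and the fixed setting. A term whose root is not in $S$ is named by its value. A term $(i,u)$ with $i\in S$ and $|u|\le t$ is named by its value if this lies in $A(p)$. Otherwise it is named by the formal symbol $\langle i,u'\rangle$, where $u'$ is the word recorded for $u$ in $Z(X_i)$. Under the hypotheses, every term in $F$ has a name.

We claim that two terms in $F$ have the same value exactly when they have the same name. This is clear if neither name is a formal symbol, or if the roots are equal. In the remaining case one term has a root $i\in S$ and a value in $P_i$, and the other term has a different root. The names differ, so we must show that the values differ. If the other root is deep or fixed, this holds because $i$ is not touched. Otherwise the other root is an item $i'$ that is not deep. Its term then has a value in $B(X_{i'})\subseteq A(p)\cup P_{i'}$, which is disjoint from $P_i$. This proves the claim.

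To determine the terms of a run step by step, one only needs to decide whether two terms already produced have the same value. The rule simulates $\Pi$ in this way, comparing names. For each $i\in S$ it finds the first output that has the name of the root $i$, and guesses the number of marks before it. If it meets a term without a name, or finds no such output, it guesses $0$. Under the hypotheses, the claim and induction show that the simulation agrees with the real run.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:batch}]
Fix $\Pi$ and $S$ with $|S|\ge k/4$, and condition on the $S$-view. The guesses are now fixed. The labels $X_i$ with $i\in S$ are independent, and each is uniform among the labels with prefix $p$ and the given signature. By the definition of exposure, the probability that item $i$ is unexposed and has the guessed class is at most $K^{-1/2}$. So all items of $S$ are unexposed and correctly guessed with probability at most $K^{-k/8}$. There are $2^{O(T)}$ pairs $(\Pi,S)$. With probability at least $1-K^{-k/16}\ge9/10$, this happens for none of them.

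With probability at least $6/10$, this last event and the events of Lemmas~\ref{lem:exposed}--\ref{lem:touch} all hold. Suppose that a program of length at most $T$ classifies such a batch. Let $S$ be the set of items that are not deep, not touched by the probe of its run, and not exposed. Then $|S|\ge k/4$, and by Lemma~\ref{lem:guess} all items of $S$ are guessed correctly. This is a contradiction.
\end{proof}

\begin{corollary}\label{cor:sort}
Let $2\le k\le U$. Suppose that a pointer machine preprocesses a sorted list of $U$ nodes for free, reads pointers to $k$ distinct nodes of the list, and must output these pointers in sorted order. Even with zero-error randomization, on some input it takes expected time
\[
\Omega\Bigl(k\Bigl(1+\log\min\Bigl\{k,\frac{\log U}{\log k}\Bigr\}\Bigr)\Bigr).
\]
\end{corollary}
\begin{proof}
Take $K=\lceil\sqrt k\rceil$ and $h=\min\{K,\lfloor\log U/(2\log K)\rfloor\}$. If $h$ is bounded, the $k$ reads give the bound. Otherwise let $\nu$ map the labels, in lexicographic order, to the first $K^{2h}$ nodes, and fix the random bits. The pointer instructions of a run on distinct labels, with $K-1$ marks inserted, classify the batch. By Theorem~\ref{thm:batch} their expected number is $\Omega(k\log h)$. Now average over the random bits.
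\end{proof}

This matches the better of merge sort and the algorithm of Kirkpatrick and Reisch \cite{KR}, which we recall in Lemma~\ref{lem:sort}.

\section{An $\Omega(n\lambda)$ Lower Bound for Scheduling}

We now build job sets that force a scheduler to classify many batches. By scaling the workloads we may assume $s=1$. Put
\[
K=\max\{\ell,\lceil\log n\rceil\},\qquad k=K^2,\qquad h=\Bigl\lfloor\frac{\log n}{8\log K}\Bigr\rfloor,\qquad U=K^{2h}.
\]
For either value of $K$ we have $h\le K$ and $\lambda=O(\log(h+2))$. If $h$ is bounded by a constant, reading the input already takes $\Omega(n\lambda)$ steps. So assume that $h$, and hence $n$, is sufficiently large. Then $k\le U\le n^{1/4}$.

The deadlines are $2n,4n,\dots,2n^2$. The deadline list begins with $U$ consecutive \emph{groups} of $\lfloor n/(2U)\rfloor$ nodes, one group for each label, in lexicographic order. The remaining nodes, at least $n/2$ of them, are called \emph{late}. Every job has workload $1$.

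The jobs arrive in at most $Q=\lfloor n/(8k)\rfloor$ phases, numbered from $0$. If some group has at most $k$ unused nodes when a phase is due, that phase and all later ones are cancelled. Otherwise phase $q$ draws a fresh random batch and appends the following jobs to the input.
\begin{enumerate}
\item At time $qk$, the $k$ \emph{batch jobs} arrive. The $i$-th one takes the first unused node of group $X_i$.
\item For $c=0,\dots,K-1$ in turn, $\ell$ \emph{fillers} arrive at time
\[
\tau_c=qk+\#\{\text{items of class at most }c\}.
\]
They take the next unused late nodes.
\end{enumerate}
At most $QK\ell\le n/8$ late nodes are needed. After the phases, one job for every unused node arrives at time $n$. The job set is feasible at speed $1$, because all the work fits into $[n,2n]$.

These deadlines are so loose that almost any order of execution would meet them. Nevertheless, a safe algorithm has to respect the classes, since the fillers keep it from seeing what comes next.

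\begin{lemma}\label{lem:force}
A deterministic $1$-safe algorithm with lookahead $\ell$ completes, in every phase and for every $c$, all batch jobs of class at most $c$ by time $\tau_c$.
\end{lemma}
\begin{proof}
Suppose that at time $\tau=\tau_c$ these jobs still need at least $\eta$ units of work, where $0<\eta\le1$. Let $j_i,\dots,j_{i+\ell-1}$ be the fillers for $c$. The schedule before $\tau$ is fixed before $j_{i+\ell}$ is read, so it stays the same if we change the input from $j_{i+\ell}$ on.

Consider the last group whose label starts with $p$ followed by $c$. Its last node is unused, since the group had more than $k$ unused nodes when the phase began. Let $b^*$ be the deadline of that node. The batch jobs of this phase have deadlines below $b^*$ if their class is at most $c$, and at least $b^*+2n$ otherwise. Replace the rest of the input by jobs that all arrive at $\tau$: a large job with deadline $b^*$ and workload $b^*-\tau-\eta/2$, and a small job of workload $\eta/(2n)$ for every other unused node.

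The new input is feasible at speed $1$. Up to time $\tau$, run the batch jobs of each phase in order of class. This completes all earlier batches and the current classes up to $c$. Next run the small jobs, which finish by $\tau+\eta/2\le2n$, and then the large job, which finishes by $b^*$. The remaining jobs have total workload at most $n$ and deadlines at least $b^*+2n$.

At time $\tau$, however, the algorithm has at least $b^*-\tau+\eta/2$ units of work due by $b^*$. It misses a deadline, so it is not $1$-safe.
\end{proof}

\begin{lemma}\label{lem:phases}
With probability at least $1/2$, no phase is cancelled.
\end{lemma}
\begin{proof}
Draw all $Q$ batches in advance. The number of occurrences of a given label is a sum of $Q$ independent variables with values in $[0,k]$. Its mean is $Qk/U\le n/(8U)$, so its variance is at most $kn/(8U)$. By Chebyshev's inequality it exceeds $n/(4U)$ with probability at most $8kU/n$. The probability that this happens for some label is at most $8kU^2/n\le8n^{-1/4}\le1/2$. Otherwise every group keeps at least $n/(4U)-1>k$ unused nodes throughout the phases.
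\end{proof}

\begin{theorem}\label{thm:lower}
Let $1\le\ell\le n$. In the pointer machine model of Section~2, every $s$-safe algorithm with lookahead $\ell$ takes $\Omega(n\lambda(n,\ell))$ expected time on some set of $n$ jobs of equal workload that is feasible at speed $s$. This holds with zero-error randomization, and even if all steps before the first job is read are free. In particular, it holds for computing the $s$-schedule.
\end{theorem}
\begin{proof}
Fix the random bits of the algorithm and consider a phase that is not cancelled. Its \emph{window} begins with the instruction that reads its first job, and ends just before the instruction that reads the first job after the phase. The windows of different phases are disjoint.

The batch jobs of class at most $c$ arrive at $qk$ and have total workload $\tau_c-qk$. By Lemma~\ref{lem:force} they occupy all of $[qk,\tau_c)$. Hence the first pieces of the batch jobs appear in order of class. These pieces start before $\tau_{K-1}$, so the lookahead condition, applied to the last $\ell$ fillers, shows that they are output within the window.

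Condition on the earlier phases. They determine a setting in the sense of Section~3. The graph and the registers are those at the start of the window, $\nu(x)$ is the first unused node of group $x$, and the auxiliary sequence begins with the unused late nodes. If the labels of the batch are distinct, then the pointer instructions of the window, with $K-1$ marks inserted, classify the batch. By Theorem~\ref{thm:batch}, with conditional probability at least $1/2$ the window contains at least $\gamma k\log h-K\ge(\gamma/2)k\log h$ instructions.

By Lemma~\ref{lem:phases}, each of the $Q$ phases takes place with probability at least $1/2$. The expected total is therefore at least $(\gamma/8)Qk\log h=\Omega(n\lambda)$. The input distribution does not depend on the algorithm, so we may average over the random bits and then choose a worst input.
\end{proof}

\begin{corollary}\label{cor:pq}
Consider a pointer machine priority queue over a sorted list of $n$ nodes, in which insert receives a pointer to a node and delete-min returns one. Even with free preprocessing and zero-error randomization, some sequence of $O(n)$ operations takes $\Omega(n\log\log n)$ expected time.
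\end{corollary}
\begin{proof}
The usual simulation of EDF has lookahead $1$, and it uses $O(n)$ queue operations and $O(n)$ other steps. Apply Theorem~\ref{thm:lower}.
\end{proof}

\section{Matching Improvements}

We show that Theorem~\ref{thm:lower} is tight for every $\ell$. Again let $s=1$. One pass over the deadline list stores in each node its position, after which priorities can be compared in constant time.

\subsection{The Offline Case}

\begin{theorem}\label{thm:offline}
Given the jobs in order of arrival, with pointers into the sorted deadline list, a deterministic pointer machine can compute the $s$-schedule in $O(n)$ time.
\end{theorem}

As in \cite{LYY14}, we view the $s$-schedule as the result of taking the jobs in order of priority and giving each the earliest idle time in its interval. We carry this out on blocks of events, so that the union-find structure has few elements.

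Merge the arrivals and deadlines into one sorted list of $2n$ events, keeping the order of each list. Cut it into \emph{blocks} of $g=\lceil\sqrt{\log 2n}\,\rceil$ events; the last block may be shorter. A block covers the time from its first event to the first event of the next block, and the last block extends to the last deadline. A job is \emph{local} to a block that contains one of its two events, and it \emph{ends} in the block that contains its deadline event. It \emph{crosses} the blocks strictly between those of its two events.

The next lemma uses the pointer-based radix sort of Buchsbaum et al.\ \cite{BGK}.

\begin{lemma}\label{lem:micro}
After $O(n)$ preprocessing, EDF can be simulated within any block in $O(g+m)$ time, on its local jobs and on a list of $m$ crossing jobs sorted by priority. The remaining workloads may be supplied at the time of the simulation.
\end{lemma}
\begin{proof}
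Create $g$ \emph{slot} nodes. Scanning the deadline list, assign the local jobs of each block to successive slots in order of priority. Scanning the arrival list, form the \emph{type} of each block, which is the sequence of slots of its local jobs in order of arrival. Pad the types to length $g$ with an extra blank slot. Radix sorting, with the slots as buckets, groups the blocks by type in $O(n+g^2)$ time.

For each type that occurs, build the binary tree of all legal sequences of the two operations ``insert the next local job'' and ``delete the minimum''. Each tree node points to the slot of the current minimum. The trees have depth at most $2g$, and building all of them takes $(g+1)^g4^gg^{O(1)}=O(n)$ time.

To simulate a block, let each slot point to its job and walk down the tree of the block's type. This is a constant-time priority queue for the local jobs. The running job is either its minimum or the head of the crossing list, whichever has higher priority. A job still in the queue at its deadline event is the minimum, so no other deletions are needed.
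\end{proof}

Now process the blocks $\beta=1,2,\dots$ in order. For each processed block we maintain its idle time $f_\beta$.
\begin{enumerate}
\item Take, in order of priority, the jobs $j_i$ that end in $\beta$ and arrive in an earlier block $\beta'$. Give $j_i$ the amount $\min\{q_i,f_{\beta'}\}$ in $\beta'$, where $q_i$ was computed in step 2 for $\beta'$. While $j_i$ is unfinished and some block that it crosses has idle time, give it as much as possible in the first such block, and append it with this amount to that block's crossing list. Subtract every amount from the corresponding idle time. Let $r_i$ be the workload that remains.
\item Simulate $\beta$ on its local jobs alone, using the workloads $r_i$ for those that arrived earlier. For each local job $j_i$ that ends later, let $q_i$ be the time that it receives. Set $f_\beta$ to the length of $\beta$ minus the time received by the jobs that end in $\beta$.
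\end{enumerate}

\begin{lemma}\label{lem:amounts}
After block $\beta$ is processed, the jobs that end in blocks up to $\beta$ have received in each block the same amount as in the $s$-schedule.
\end{lemma}
\begin{proof}
We use induction in order of priority. The amounts in crossed blocks are correct provided that the amount in the arrival block is. Step 2 is correct for the jobs that end in $\beta$, because they have priority over all other jobs that can run there. It remains to justify the amount $\min\{q_i,f_{\beta'}\}$.

Let $I$ be the part of $\beta'$ left idle by the jobs that end in $\beta'$. Consider the other jobs that can run in $\beta'$ and have priority over $j_i$, with the workloads that they bring into this block. None of them expires inside the block, and they keep the processor busy within $I$ whenever any of them is waiting. The set of times that they occupy therefore does not depend on their order of priority.

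So place the local ones first, leaving an idle set $I'$. The crossing ones then take an initial part of $I'$, and leave a final part of measure $f_{\beta'}$. The part of $I'$ after $a_i$ is also a final part of $I'$. Call its measure $y$, so that $q_i=\min\{R_i,y\}$. One of these two final parts contains the other. Hence $j_i$ receives $\min\{R_i,y,f_{\beta'}\}=\min\{q_i,f_{\beta'}\}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:offline}]
Whenever a processed block has no idle time left, unite its set with that of the next block, if there is one, and name the union by its last block. Each search in step 1 is then one find. Every find is either the last one for its job or is followed by the exhaustion of a block. So there are $O(n)$ finds, and the crossing lists have total length $O(n)$.

Tarjan's pointer machine algorithm \cite{Tar75} performs the unions on $N$ elements and at most $M\ge N$ finds in $O(M\alpha(M,N))$ time. Here we may take $M=\Theta(n)$, and $N=O(n/g)$. Then $M/N=\Omega(\sqrt{\log n})$, which gives $\alpha(M,N)=O(1)$.

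Finally, simulate each block once more, on its local jobs and its crossing list, using the listed amounts as the workloads of the crossing jobs. By Lemmas~\ref{lem:micro} and~\ref{lem:amounts}, this outputs the $s$-schedule chronologically in $O(n)$ time.
\end{proof}

\subsection{Limited Lookahead}

\begin{theorem}\label{thm:upper}
For all $1\le\ell\le n$, a deterministic pointer machine with the input of Section~2 can compute the $s$-schedule with lookahead $\ell$ in $O(n\lambda(n,\ell))$ time, including preprocessing.
\end{theorem}

The pointer implementation of the van Emde Boas structure \cite{EKZ} (see also \cite{MNA}) is initialized in $O(n\log\log n)$ time. It supports insertion, deletion and finding the minimum over a sorted list of $n$ nodes in $O(\log\log n)$ time each. This proves the theorem for $\ell<4\log^2n$, where $\lambda=\Theta(\log\log n)$. From now on let $\ell\ge4\log^2n$.

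\begin{lemma}[Kirkpatrick and Reisch \cite{KR}]\label{lem:sort}
After $O(n)$ preprocessing, any $m$ deadline nodes can be sorted in $O(m\lambda+\ell)$ time.
\end{lemma}
\begin{proof}
We check that no addressing is needed. Put $w_0=\lceil\log n\rceil$ and $w_{r+1}=\lceil w_r/2\rceil$, and stop when $2^{w_r}\le\ell$. This gives $O(\lambda)$ layers. Layer $r$ has a node for each $w_r$-bit integer, which stores that integer and points to the nodes of its high and low halves in the next layer. Each deadline node points to its rank, counted from $0$, in layer $0$. All this is built in $O(n)$ time.

To sort $m$ records that point into one layer, group them by their high halves and find a minimum record in each group. Recursively sort the high halves of these minima together with the low halves of the other records. This is one problem of size $m$ in the next layer. Its solution orders both the groups and the records within each group. Each layer takes $O(m)$ time, except the last, where bucket sorting takes $O(m+\ell)$.
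\end{proof}

The next structure is a variant of Willard's y-fast trie \cite{Wil} with large degree.

\begin{lemma}\label{lem:pool}
After $O(n)$ preprocessing, a set of deadline nodes can be maintained under insertions, in $O(\lambda)$ amortized time, and \emph{extractions}, in $O(\ell\lambda)$ time. An extraction removes and returns the $m$ smallest elements for some $m\le4\ell$, where $m\ge\ell$ unless the set becomes empty.
\end{lemma}
\begin{proof}
Keep a doubly linked list of \emph{splitters}, which always includes the first deadline node. Each splitter has an unsorted bucket holding the elements from it up to, but excluding, the next splitter. All buckets have fewer than $2\ell$ elements, and all but the first have at least $\ell$. A bucket that reaches size $2\ell$ is sorted and halved by a new splitter. We charge this to its last $\ell$ insertions. An extraction empties the first two buckets and deletes the second splitter, or empties the only bucket. It remains to find the bucket of a node in $O(\lambda)$ time, and to add or delete a splitter in $O(\ell)$ time.

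Build a tree of degree $\kappa=\lfloor\sqrt\ell\rfloor$ over the deadline list, with all leaves at depth $L=\lceil\log_\kappa n\rceil$. We have $L\le\kappa$ and $\log L=O(\lambda)$. Give every parent of leaves a balanced search tree on its ancestors. The total size is $O((n/\kappa+1)L+n)=O(n)$.

Call a tree node \emph{occupied} if its subtree contains a splitter. An occupied node stores the first and last such splitter. Each of its children stores the last splitter below that child's left siblings, if there is one. Adding or deleting a splitter changes this information only along one path and at the children of that path, which takes $O(\kappa L)=O(\ell)$ time.

For a leaf that is not itself a splitter, binary search finds its highest unoccupied ancestor $v$, possibly the leaf itself, in $O(\lambda)$ time. The required splitter is the one stored at $v$. If there is none, it is the list predecessor of the first splitter below the parent of $v$.
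\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
In round $r$ we read the next $\ell$ jobs and output the schedule for the period $[a_{(r-1)\ell},a_{r\ell})$, where $a_0=0$. The last round reads all remaining jobs and extends to the last deadline. This respects lookahead $\ell$. Call a job \emph{pending} if it has been read, is unfinished, and has not reached its deadline. Between rounds, the pending jobs and their remaining workloads are kept in a pool, using Lemma~\ref{lem:pool}.

A round consists of trials $m=1,2,4,\dots$. Trial $m$ extracts from the pool until $m$ extractions have been made in this round. It sorts the extracted jobs together with the new jobs by Lemma~\ref{lem:sort}. It then applies Theorem~\ref{thm:offline} to them, letting the extracted jobs arrive at the start of the period, and cuts the result off at the end of the period. The trials stop when the pool is empty, or when the extracted job of lowest priority is still pending at the end of the period.

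Every extracted job is scheduled correctly in a trial, since all jobs of higher priority that can run in the period take part. If the extracted job of lowest priority stays pending, then no job left in the pool runs or expires during the period. So the last trial gives the true schedule for the period. We output it and insert the jobs of that trial that are still pending into the pool.

If the last trial is $m$, the round takes $O(m\ell\lambda)$ amortized time. Suppose that $m>1$. Trial $m/2$ left the pool nonempty, so it had extracted at least $m\ell/2$ jobs. The one of lowest priority is not pending at the end of the period. Neither is any of the others, since a pending job of higher priority would have kept it pending. Thus the round takes $O((\ell+z)\lambda)$ amortized time, where $z$ jobs finish or expire in it. Summing over the $\lceil n/\ell\rceil$ rounds gives $O(n\lambda)$.
\end{proof}

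\section{Conclusion}

On a pointer machine with presorted deadlines, computing the $s$-schedule with lookahead $\ell$ takes $\Theta(n\lambda(n,\ell))$ time. The factor $\alpha(n)$ in the algorithm of Li, Yao and Yuan can therefore be removed, while its offline character cannot. Linear time requires a lookahead of $n^{\Omega(1)}$ jobs, and a lookahead as large as $2^{(\log n)^{0.99}}$ is asymptotically no better than none. The same argument shows that the van Emde Boas priority queue is optimal in this model.

Our lower bound concerns scheduling with limited lookahead, and it does not bound the time for the offline continuous DVS problem. We also leave open the online case in which the interval of every job is known in advance and only the workloads are revealed over time.

\end{document}
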